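\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\I}{\mathcal I}
\newcommand{\A}{\mathcal A}
\newcommand{\Pc}{\mathrm{P}}
\newcommand{\UP}{\mathrm{UP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}
\title{Output Selection for Polynomial-Complexity Observers of Boolean
Control Networks: Order-Tight Bounds Unless $\Pc=\UP$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a Boolean control network (BCN) with $n$ nodes, an algorithm of Weiss and
Margaliot selects a set of sensors that admits an efficient observer. Its
size $a$ may be far above the minimum needed for observability. We ask how
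many sensors can be saved if the observer must remain of polynomial
complexity. Consider BCNs with in-degree at most a large constant $K$, supplied
with $o(a)$ sensors from which they are observable in polynomially many
steps. Assuming $\Pc\ne\UP$, the fraction of $a$ that can be saved in the
worst case is $\Theta(K^{-3/2})$ if $n/a\le2-\eta$ for a fixed
$\eta\in(0,1)$, is $\Theta(K^{-2})$ if $n/a=O(\log n)$, and is zero if $n/a$
may be as large as $n^\varepsilon$. The algorithms are unconditional. The
lower bounds apply to every placement of the sensors, in networks that are
observable from just three sensors within $2n$ steps.
\end{abstract}

\section{Introduction}

A Boolean network (BN) consists of binary state-variables (SVs) that are
updated together according to logical rules. Such networks have served as
models of gene regulation since the work of Kauffman~\cite{kauffman}. Adding
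external inputs gives a Boolean control network~(BCN).

Usually only some SVs can be measured, and an observer must infer the others.
This has two costs: the number of sensors, and the computation performed by
the observer. Observability says that the measurements determine the state,
but not that the state is easy to compute. The general observers
in~\cite{fv} have complexity exponential in the number $n$ of SVs, and
testing observability is NP-hard~\cite{lme}.

Weiss and Margaliot~\cite{wm} addressed both costs. They cover the dependency
graph by disjoint shift registers, called observed paths, and measure the
last node of each. Both the selection and the observer take linear time. The
number $a$ of sensors is minimal for conjunctive networks~\cite{wmcbn}, but
not in general. For instance, $a=n$ whenever every update function has two
or more arguments.

Related work treats graphs that force observability~\cite{zhu}, verification
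of observability through small subnetworks~\cite{zj}, and the number of
sensors needed for particular classes of update functions~\cite{sca}. The
lower bounds in~\cite{wmcbn,sca} hold because too few sensors fail to
determine the state, and the hardness result in~\cite{lme} concerns the
design stage. Neither rules out the following improvement of~\cite{wm}: find
a small sensor set once, at any computational cost, and then add a few
sensors to obtain an efficient observer.

Here we determine, in the worst case and up to constant factors, how much
such an improvement can save. The answer depends on the in-degree bound $K$
and on the mean length $n/a$ of the observed paths. Given a small set of
sensors that guarantees observability in polynomially many steps, we remove a
fraction $\Omega(K^{-3/2})$ of the $a$ sensors if the mean length is at most
a constant smaller than two, and a fraction $\Omega(K^{-2})$ if it is
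$O(\log n)$. For large $K$, both orders are optimal unless $\Pc=\UP$. Under
the same assumptions, when the mean length may reach $n^\varepsilon$ there are
networks on which \emph{not a single sensor can be saved}, although
$a\ge n^{1-\varepsilon}$ and three sensors determine the state.

That recovering the state from one \emph{fixed} output can be hard is the
premise of stream ciphers (see~\cite{zhong} for their relation to
observability). Also, $\Pc\ne\UP$ is equivalent to the existence of injective
worst-case one-way functions~\cite{gs}. The difficulty here is that the
sensors are placed after the network is fixed, and may cover almost all the
nodes, including those that carry intermediate results. We are not aware of
an earlier lower bound for this setting. The classical tools that we use are
credited where they appear.

Section~\ref{sec:pre} fixes the terminology, and Section~\ref{sec:main}
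contains the results and their proofs.

\section{Preliminaries}\label{sec:pre}

\subsection{Boolean Control Networks and Observers}

Write $S:=\{0,1\}$ and $[i,j]:=\{i,\dots,j\}$. We consider BCNs
\begin{equation}\label{eq:bcn}
X_i(k+1)=f_i(X(k),U(k)),\qquad i\in[1,n].
\end{equation}
The \emph{in-degree} of node $X_i$ is the number of SVs and inputs on which
$f_i$ really depends. It is at most a constant $K$, and each $f_i$ is given
by its truth table. A \emph{sink} is a node on which no update function
depends.

A sensor set $\I\subseteq[1,n]$ gives the output $Y(k):=(X_i(k))_{i\in\I}$.
As in~\cite{fv,wm}, the BCN is \emph{observable from $\I$ on $[0,T]$} if, for
every input sequence, the map from $X(0)$ to $(Y(0),\dots,Y(T))$ is
injective. An \emph{observer with horizon $T$} receives these inputs and
outputs and returns $X(0)$. It must be correct for all initial states and all
inputs.

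\subsection{Observed Paths}

Node $X_i$ \emph{points to} $X_j$, written $X_i\mapsto X_j$, if $i\ne j$ and
$X_i$ is the only argument of $f_j$. Then $X_j$ is a delayed, and possibly
negated, copy of $X_i$.

For a BCN without outputs, Algorithm~2 in~\cite{wm} returns the following set
$\A$: all nodes that point to no node, and one node from each cycle of
$\mapsto$ in which no node points outside the cycle. Let
\[
a:=|\A|,\qquad \mu:=n/a .
\]
By~\cite[Prop.~1 and Thm.~2]{wm}, the SVs can be partitioned in linear time
into $a$ \emph{observed paths} $X_{i_1}\mapsto\dots\mapsto X_{i_r}$, each
ending in a node of $\A$. Thus $\mu$ is their mean number of nodes.

\subsection{Complexity}

A language is in $\UP$ if it has an NP verifier that accepts at most one
witness for each input~\cite{valiant}. The Cook--Levin reduction can be made
to preserve the number of witnesses (see~\cite{ab}). Hence for $L\in\UP$ one
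can map a string $z$, in polynomial time, to a CNF formula $\phi_z$ that has
one satisfying assignment if $z\in L$, and none otherwise. The class $\Ppoly$
consists of the languages with polynomial-size circuits.

A \emph{family} is a sequence of BCNs $\Sigma_\lambda$ with
$n\ge\lambda$ nodes that can be constructed in time polynomial in $\lambda$.
A \emph{scheme} assigns to each $\Sigma_\lambda$ a sensor set, a polynomially
bounded horizon, and an observer. It is \emph{efficient} if polynomial-time
algorithms compute the sensor set, the horizon, and the observer's answer. It
is \emph{non-uniformly efficient} if the observers have polynomial-size
circuits. In the latter case the effort spent on choosing the sensors and
designing the circuits is unrestricted.

\section{Main Results}\label{sec:main}

\subsection{Removing Sensors}

We first show what can always be saved.

\begin{theorem}\label{thm:up}
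Suppose that a BCN with in-degree at most $K$ is observable on $[0,T]$ from a
given set $\I$. In each case below, one can compute in polynomial time a set
$\I'\subseteq\A$ that has an observer with horizon $T+n$.

(a) If $\mu\le2-\eta$ and $|\I|\le\eta a/2$ for a fixed $\eta\in(0,1]$, then
\[
|\I'|\le\Bigl(1-\tfrac1{10}(\eta/K)^{3/2}\Bigr)a ,
\]
and the observer runs in time $O(n(T+n))$.

(b) If $|\I|\le a/2$, then
\[
|\I'|\le\Bigl(1-\tfrac1{4(2K+1)^2}\Bigr)a ,
\]
and the observer runs in time $O(2^{4\mu}n(T+n))$.
\end{theorem}

{\sl Proof of Thm.~\ref{thm:up}.}
We drop the sensors of some observed paths that do not meet $\I$. The
remaining outputs on $[0,T+n]$ give the values on $[0,T]$ of all nodes in the
other paths. Regard~\eqref{eq:bcn}, for $k\in[0,T-1]$, as a system of
equations whose unknowns are the values of the nodes in dropped paths. Every
solution is a trajectory with the correct values on $\I$, so the solution is
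unique. It remains to choose the paths so that the system is easy to solve.

(a) At least $2a-n\ge\eta a$ paths consist of one node. Call those outside
$\I$ candidates. Their number is $m\ge\eta a/2$. Two distinct candidates form
a forbidden pair if one is an argument of the update function of the other.
Three distinct candidates form a forbidden triple if all are arguments of one
update function. There are at most $mK$ forbidden pairs. Only the first node
of a path can have several arguments, so there are at most
$aK^3/6\le mK^3/(3\eta)$ forbidden triples.

We use the deletion method~\cite{spencer,as}. Let
$\rho_0:=\frac12\eta^{1/2}K^{-3/2}$, fix a rational
$\rho$ with $0.96\rho_0\le\rho\le\rho_0$, and select each candidate
independently with probability $\rho$. The expected number of selected nodes,
minus that of fully selected forbidden pairs and triples, is at least
\[
\rho m\Bigl(1-\rho K-\frac{\rho^2K^3}{3\eta}\Bigr)
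\ge\frac{5\rho m}{12}\ge\frac a{10}\Bigl(\frac\eta K\Bigr)^{3/2}.
\]
The method of conditional expectations finds a selection that attains this
value. Deselect one node of each fully selected forbidden pair or triple, and
drop the nodes that remain selected.

The equation of a dropped node $X_i$ has no unknowns except $X_i(k+1)$ and
possibly $X_i(k)$. Any other equation has at most two unknown arguments. Thus
the system is a 2-SAT instance, which can be solved in linear
time~\cite{apt}.

(b) Now the candidates are the paths that avoid $\I$ and have at most $4\mu$
nodes. Their number is $m\ge a-a/2-a/4=a/4$. Join two candidates if both occur
in one equation. This can only be the equation of the first node of some
path, which involves at most $K+1$ paths. Hence the resulting graph has
$e\le aK(K+1)/2$ edges. The greedy form of Tur\'an's theorem (see~\cite{as})
gives an independent set of size at least
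\[
\frac{m^2}{m+2e}\ge\frac a{4(2K+1)^2}.
\]
Drop these paths. Each equation then contains unknowns from at most one path.
For each dropped path separately, try its at most $2^{4\mu}$ initial contents,
simulate the path, and check the equations in which it occurs.~\eop

\begin{example}
For the BCN
\begin{align*}
X_1(k+1)&=X_2(k)\oplus X_3(k),\\
X_2(k+1)&=X_1(k)\oplus X_2(k),\\
X_3(k+1)&=X_1(k)\wedge U(k),
\end{align*}
we have $a=3$. It is observable from $X_1$ on $[0,2]$, since one can
compute $X_3(1),X_2(1),X_2(0),X_3(0)$ in this order. The pair $\{X_2,X_3\}$
is not forbidden, so the 2-SAT observer works with both sensors dropped.
\end{example}

\subsection{Matching Lower Bounds}

Our main result shows that no other placement of the sensors, and no other
observer, does substantially better.

\begin{theorem}\label{thm:low}
There are absolute constants $K_0,C$ with the following property. Fix
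$K\ge K_0$, $\varepsilon>0$, $L\in\UP$, and one of the cases
\begin{center}
\begin{tabular}{lll}
(a)& $\mu=1+o(1)$,& $\delta=CK^{-3/2}$;\\
(b)& $\mu=2+o(1)$,& $\delta=CK^{-2}$;\\
(c)& $\mu\le n^\varepsilon$,& $\delta=0$.
\end{tabular}
\end{center}
There is a family of BNs with in-degree at most $K$ and $\mu$ as stated, each
observable from three sensors on $[0,2n]$, such that:

1) if an efficient scheme uses fewer than $(1-\delta)a$ sensors for all large
$\lambda$, then $L\in\Pc$;

2) if a non-uniformly efficient scheme does so, then $L\in\Ppoly$.
\end{theorem}

The two theorems together give the following.

\begin{corollary}
Assume $\Pc\ne\UP$, and fix $K\ge K_0$, $\eta\in(0,1)$ and $\varepsilon>0$.
Consider families with in-degree at most $K$ in which each BCN is supplied
with $o(a)$ sensors and a polynomial horizon on which it is observable from
them. The fraction of $a$ that efficient schemes can be guaranteed to save,
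for large $n$, is
\begin{center}
\begin{tabular}{ll}
$\Theta(K^{-3/2})$& in the class $\mu\le2-\eta$,\\
$\Theta(K^{-2})$& in the class $\mu\le2+o(1)$,\\
$\Theta(K^{-2})$& in the class $\mu=O(\log n)$,\\
$0$& in the class $\mu\le n^\varepsilon$.
\end{tabular}
\end{center}
The constants in the first line may depend on $\eta$. If
$\UP\not\subseteq\Ppoly$, the same holds for non-uniformly efficient schemes.
\end{corollary}

The idea of the proof of Thm.~\ref{thm:low} is as follows. Part of the initial
state describes a formula with at most one solution, and a location in the
network. The network checks whether the solution is stored at that location.
If it is not, the network reveals its entire state. If it is, the network
reveals everything except the solution. In both cases the state is
determined. Once the sensors are placed, we choose a location that avoids
them. We need two definitions and several auxiliary results.

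\begin{definition}
A \emph{word} is an element of $S^\ell$, with positions taken modulo $\ell$.
A \emph{gate} of fan-in $\kappa$ maps words $w_1,\dots,w_\kappa$, not
necessarily distinct, to the word
\begin{equation}\label{eq:gate}
t\longmapsto\varphi(w_1[t+d_1],\dots,w_\kappa[t+d_\kappa]),
\end{equation}
where $\varphi:S^\kappa\to S$ and $d_i\in[0,\ell-1]$ are fixed. A \emph{word
circuit} is a sequence of gates, each reading input words and earlier gates.
\end{definition}

Gates commute with a simultaneous cyclic shift of all words.

\begin{definition}
A \emph{test system} has $N$ data words $x=(x_1,\dots,x_N)$, a tuple $\pi$ of
program words, and at most $9N$ gates, called tests, that read only these
words. We say that $x$ \emph{passes} $\pi$ if every test gives the all-ones
word.

A sequence of test systems, constructed in time polynomial in $\lambda$, is
\emph{$\delta$-hard for $L$} if from $z\in S^\lambda$ and $H\subseteq[1,N]$
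one can compute in polynomial time a program $\pi(z,H)$ such that:

(T1) at most one $x$ passes $\pi(z,H)$;

(T2) if $|H|>\delta N$, then some $x$ passes $\pi(z,H)$ iff $z\in L$, and this
$x$ has $x_i=0$ for all $i\notin H$.
\end{definition}

\subsection{Construction of Test Systems}

\begin{proposition}\label{prop:test}
For every $L\in\UP$ and every fixed integer $q\ge2$, there are $\delta$-hard
test systems with fan-in at most $\kappa$ in each of the cases
\begin{center}
\begin{tabular}{llll}
(a)& $\ell=1$,& $\kappa=O(q^2)$,& $\delta=8q^{-3}$;\\
(b)& $\ell=2$,& $\kappa=O(q)$,& $\delta=8q^{-2}$;\\
(c)& $\ell=\lambda^{O(1)}$,& $\kappa=20$,& $\delta=0$.
\end{tabular}
\end{center}
The constants in the bounds on $\kappa$ are absolute.
\end{proposition}

The next lemma combines arguments of Erd\H{o}s and Sachs~\cite{es},
Thomassen~\cite{thomassen} and Mader~\cite{mader}; see
also~\cite[Ch.~7]{diestel}. We include a proof because we need
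polynomial-time algorithms.

\begin{lemma}\label{lem:graph}
Fix $b\ge4$. Given $s$, one can construct a simple undirected graph $\Gamma$
with maximum degree at most $b$, $\nu$ vertices and $N\ge b\nu/4$ edges, with
the following property. Given any set $H$ of more than $2\nu$ edges, and any
simple graph $F$ with at most $s$ vertices and maximum degree at most three,
one can find a subdivision of $F$ whose edges lie in $H$. Both tasks take time
polynomial in $s$.
\end{lemma}

{\sl Proof of Lemma~\ref{lem:graph}.}
Let $d:=3s^2$, $\theta:=\lceil\log_2(2d)\rceil$, $g:=8\theta+3$ and
$\nu:=2b^g$. Then $\nu$ is polynomial in $s$. Start with $\nu$ isolated
vertices. As long as two vertices of degree less than $b$ are at distance at
least $g$, join them. Every cycle of the resulting graph $\Gamma$ is longer
than $g$. The vertices of degree less than $b$ lie in one ball of radius
$g-1$, so there are at most $b^g=\nu/2$ of them. Hence $N\ge b\nu/4$.

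In the subgraph with edge set $H$, repeatedly delete vertices of degree at most
two. Since $|H|>2\nu$, a nonempty graph of minimum degree at least three
remains. In it choose a maximal set of centers at pairwise distance greater
than $2\theta$. A simultaneous breadth-first search from the centers
partitions its vertices into trees of depth at most $2\theta$. Each tree
contains the ball of radius $\theta$ about its center, and so has at least
$2^\theta$ vertices. As all cycles are longer than $g$, each tree is an
induced subgraph, and two trees are joined by at most one edge. A tree with
$w$ vertices has at least $3w-2(w-1)>w$ outgoing edges. Contracting the trees
therefore gives a simple graph of minimum degree at least $2d$.

Now delete vertices, delete edges, and contract edges (merging parallel
edges), one at a time, as long as the graph stays nonempty with
$|E|\ge d|V|$. The final graph has $|E|=d|V|$ and no isolated vertex. Each of
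its edges lies in at least $d$ triangles, since otherwise it could be
contracted. The neighbors of a vertex of minimum degree thus induce a nonempty
graph $W$ with at most $2d$ vertices and minimum degree at least $d$.

Call a pair of vertices of $W$ poor if it has fewer than $d/3=s^2$ common
neighbors in $W$. No three vertices are pairwise poor, as their neighborhoods
would cover more than $2d$ vertices. We can therefore find $s$ vertices with no
poor pair. Indeed, if some vertex has $s$ poor partners, take these, and
otherwise choose greedily, using $|V(W)|>s^2$. Join each two of the $s$
vertices through a previously unused common neighbor. This is possible because
$s+\binom s2\le s^2$.

Undoing the contractions gives $s$ disjoint vertex sets that are connected and
pairwise adjacent in $H$. Assign them to the vertices of $F$, and keep one
connecting edge for each edge of $F$. Inside each set keep a minimal tree
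containing the at most three ends of these edges. The result is a subdivision
of $F$.~\eop

{\sl Proof of Prop.~\ref{prop:test}.}
By adding variables fixed by unit clauses, and repeating clauses, we may assume
that $\phi_z$ has $u\ge2$ variables and $v\ge2$ clauses, where $u,v$ are
polynomials in $\lambda$. Let $\mathrm{sat}_{ij}(\alpha)=1$ iff setting
variable $j$ to $\alpha$ satisfies clause $i$. For $i\in[1,v]$ and
$j\in[1,u]$, impose on unknown bits $A_{ij},B_{ij}$ the conditions
\begin{equation}\label{eq:sys}
\begin{aligned}
A_{ij}&=A_{i-1,j}\qquad(\text{if }i>1),\\
B_{ij}&=B_{i,j-1}\vee\mathrm{sat}_{ij}(A_{ij}).
\end{aligned}
\end{equation}
Here $B_{i0}:=0$, and for $j=u$ the second condition also requires
$B_{iu}=1$. The solutions of~\eqref{eq:sys} are in bijection with those of
$\phi_z$.

{\sl Case (c).} Take $N=1$ and $\ell=2uv$. Store $A_{ij}$ at position
$t=2(i-1)u+2(j-1)$ and $B_{ij}$ at position $t+1$. The conditions for $(i,j)$
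involve only positions $t-2u,t-1,t,t+1$. Use one test, which reads the data
word at these four offsets and takes its truth table at position $t$ from $16$
program words. The program imposes~\eqref{eq:sys} at even positions and nothing
at odd positions. This gives (T1) and (T2).

{\sl Cases (a) and (b).} Put $r=3$ in case (a) and $r=2$ in case~(b). Let $F$
be the bipartite graph that joins each condition in~\eqref{eq:sys} to the
unknowns written in it. It has at most $s:=4uv$ vertices, all of degree one,
two or three. Take $\Gamma$ from Lemma~\ref{lem:graph} with $b=q^r$, and
assign a data word $x_e$ to every edge $e$.

At each vertex, split the incident edges into at most $q$ groups of size at
most $q^{r-1}$. For every ordered $r$-tuple of groups, repetitions allowed,
create two tests. Each reads all $\ell$ shifts of the data words in these
groups, and $O(\log q)$ program words of its own. At each position, the program
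bits select three of the data bits that are read, and give the truth table of a
function of these three. For each edge $e$, add a test
$\bar x_e\vee m_e$, with a program word $m_e$ that can force any bit of $x_e$
to zero. There are at most $2b\nu+N\le9N$ tests, of fan-in $O(q^{r-1})$.

Using position $0$ of the tests, and making any other position trivially true,
the program can impose at each vertex any two requirements that each involve
at most three bits on at most $r$ incident edges.

If $|H|\le\delta N$, let $\pi(z,H)$ force $x=0$. Otherwise
$|H|>8N/b\ge2\nu$, and we find a subdivision of $F$ in $H$. At its subdividing
vertices, and at the vertices that represent unknowns, require the bits
$x_e[0]$ on the incident edges of the subdivision to be equal. This takes at
most two requirements on two edges each. At a vertex that represents a
condition, impose that condition on the bits $x_e[0]$.

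The last step is not directly possible when $r=2$ and the vertex has three
edges $e_1,e_2,e_3$. In that case require $x_{e_1}[1]=x_{e_2}[0]$, and impose
the condition on $x_{e_1}[0],x_{e_1}[1],x_{e_3}[0]$. No bit $x_e[1]$ is used at
two vertices, since conditions are not adjacent in $F$.

Finally, force all unused bits to zero. The passing tuples $x$ vanish outside
$H$ and are in bijection with the solutions of~\eqref{eq:sys}.~\eop

\subsection{An Injective Circuit That Hides the Solution}

\begin{proposition}\label{prop:circ}
Consider $\delta$-hard test systems with fan-in at most $\kappa$, where
$\kappa\ge2$. There is a polynomial $J_0$ such that for every power of two
$J\ge J_0(\lambda)$ one can construct, in time polynomial in $J$, the
following word circuit. Its inputs are $D:=JN$ data words, arranged in
$N$-tuples $x^1,\dots,x^J$, and at most $D$ \emph{key words}. It has
$G\in[D,22D]$ gates, of fan-in at most $\kappa+1$, and:

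(C1) the values of the gates determine the inputs;

(C2) given $z$, $H$ and $j\in[1,J]$, one can compute in polynomial time a key
and words $\gamma_1,\dots,\gamma_G$ such that, with this key, the gates take
the values $\gamma_1,\dots,\gamma_G$ whenever $x^j$ passes $\pi(z,H)$ and
$x^i=0$ for all $i\ne j$.
\end{proposition}

{\sl Proof of Prop.~\ref{prop:circ}.}
The key consists of a marker word $w$ and $\lambda+N+\log_2J$ further words.
Each of the latter encodes one bit, namely the OR of its entries. Together
these bits encode a triple $(z,H,j)$. Inside the circuit we represent a bit by
a constant word. Gates can simulate any ordinary Boolean circuit on such
words. The circuit has four parts.

1) Copy every key word to a gate. Obtain the bits of $(z,H,j)$ as ORs of the
$\ell$ shifts of the key words. From the shifts of $w$ compute the bit
$\mathit{valid}$, which is one iff $w$ contains exactly one~$1$. Compute all
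bits of $\pi(z,H)$. For each program word, with bits
$\alpha_0,\dots,\alpha_{\ell-1}$, form the word
\[
t\longmapsto\bigvee_{d=0}^{\ell-1}\bigl(\alpha_d\wedge w[t-d]\bigr).
\]
If the only $1$ of $w$ is at position $t_0$, these words form $\pi(z,H)$
shifted by $t_0$. Decode $j$ into bits $\beta_1,\dots,\beta_J$, with
$\beta_i=1$ iff $i=j$.

2) For each $i\in[1,J]$ and each test, use \emph{one} gate to compute the OR of
$\bar\beta_i$ and the test, applied to $x^i$ and the words formed in part~1.

3) Compute the bit $\mathit{ok}$, the AND of $\mathit{valid}$ and of all entries
of all gates in part~2. To do so, first take the AND of these gates, and then
the AND of the shifts of the result.

4) For each word $x^i_e$, use one gate to compute
$x^i_e\wedge\neg(\mathit{ok}\wedge\beta_i)$.

The decoder needs at most $2J$ gates, part~2 and the first AND in part~3 need
at most $9D$ each, and part~4 needs $D$. Everything else needs
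$\lambda^{O(1)}+O(\ell\log J)$ gates of fan-in at most two. For a suitable
$J_0$, both this number and the number of key words are at most $J$. Hence
$D\le G\le22D$.

The gates reveal the key, and thus $(z,H,j)$, as well as $\mathit{ok}$. If
$\mathit{ok}=0$, part~4 reveals all data words. If $\mathit{ok}=1$, it reveals
every $x^i$ with $i\ne j$. In this case the marker is valid, and $x^j$ shifted
back by $t_0$ passes $\pi(z,H)$, so (T1) determines $x^j$. This proves (C1).

For (C2), encode $(z,H,j)$ in the key and use a valid marker with $t_0=0$.
Part~1 depends only on the key. Under the hypothesis of (C2), all gates in
parts~2 and~3 are all-ones, and all gates in part~4 are zero.~\eop

\subsection{From the Circuit to a Network}

We now build a BN that evaluates this circuit, loses no information about its
initial state, and can store the data in any part of itself. Put $R:=112$.

The BN has $RD$ \emph{registers}, numbered from $0$. A register is a line of
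$\ell$ nodes from a head to a tail (these coincide if $\ell=1$), in which every
node except the head copies its predecessor. Its \emph{signal} $\xi(k)$ is the
value of its tail at time $k$. At that time the register holds
$\xi(k),\dots,\xi(k+\ell-1)$, and the update function of its head defines
$\xi(k+\ell)$.

The BN also has a cycle of $R-1$ nodes, each copying its predecessor. The
number $\sigma\in[0,R-1]$ of ones on this cycle is constant in time, and is
called the \emph{mode}. Every head reads the whole cycle. In mode $\sigma$,
register $i$ plays role number $(i-\sigma D)\bmod RD$. The roles, in order,
are as follows.

{\sl Input roles.} There is one for each data word, followed by one for each key
word. The rule is $\xi(k+\ell)=\xi(k)$. Thus $\xi(k)=w[k]$ for a word $w$,
which we regard as the corresponding input of the circuit.

{\sl Clock roles.} Let $Q$ be the power of two with $G\le Q<2G$. The signals
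$p_1,\dots,p_Q$ satisfy $p_1(k+\ell)=\bar p_Q(k)$, and
$p_i(k+\ell)=p_{i-1}(k)$ for $i>1$. This is a twisted ring counter. Its last
signal $p:=p_Q$ satisfies
\begin{equation}\label{eq:clock}
p(k+Q\ell)=p(k)\oplus1 .
\end{equation}

{\sl Chain roles.} The number of remaining roles is
$M\ge(112-2-44)D\ge3G$. Their signals satisfy
\begin{equation}\label{eq:chain}
c_i(k+\ell)=c_{i-1}(k)\oplus e_i(k),\qquad i\in[1,M],
\end{equation}
where $c_0\equiv0$. If gate $j\in[1,G]$ has the form~\eqref{eq:gate}, let
\begin{align*}
e_{2j-1}(k)=e_{2j}(k)&:=\varphi(\hat w_1(k+d_1),\hat w_2(k+d_2),\dots),\\
e_{2G+j}(k)&:=p(k)\wedge c_{2j-1}(k).
\end{align*}
Here $\hat w$ is the signal of the input role if $w$ is an input word, and
$\hat w=c_{2j'-1}$ if $w$ is gate $j'<j$. For $i>3G$ let $e_i\equiv0$. Thus each
gate is added to the chain and then cancelled, as in reversible
computation~\cite{bennett}. Note that $e_i$ reads a chain signal $c_{i'}$ only
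if $i'<i-1$.

Finally, there are three sinks. The first copies a node of the mode cycle. The
other two read the mode, and copy $p(k)$ and $c_M(k)$, respectively.

\begin{proposition}\label{prop:net}
This BN has in-degree at most $R(\kappa+3)$, and
\[
n=RD\ell+R+2,\qquad a=RD+3 .
\]
It is observable from the three sinks on $[0,2n]$.
\end{proposition}

{\sl Proof of Prop.~\ref{prop:net}.}
A head or a sink reads at most the $R-1$ mode nodes and $\kappa+2$ further
nodes per mode. This bounds the in-degree.

Every register has a data role in one mode and, since $M\ge D$, a chain role in
another. Its head copies its own tail in the first mode, and does not depend on
that tail in the second. So the head depends both on the tail and on a mode
node, and no node points to it. The last two sinks copy different nodes in
different modes, so no node points to them either. The only cycle of $\mapsto$
is the mode cycle, and one of its nodes points to the first sink. Therefore
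$\A$ consists of the $RD$ tails and the three sinks.

Fix a trajectory, and let $\gamma_j$ be the value of gate $j$ on its input
words. Induction on $i\le2G$ in~\eqref{eq:chain} shows that, for $k\ge i\ell$,
\begin{equation}\label{eq:steady}
c_i(k)=\begin{cases}\gamma_j[k],& i=2j-1,\\ 0,& i=2j.\end{cases}
\end{equation}
Summing~\eqref{eq:chain} along the rest of the chain gives, for $k\ge2G\ell$,
\begin{equation}\label{eq:conv}
c_M(k+(M-2G)\ell)=\bigoplus_{j=1}^G\gamma_j[k]\,p(k+(j-1)\ell).
\end{equation}

Suppose that two trajectories agree on the three sinks on $[0,2n]$. They have
the same initial state of the mode cycle, and so the same mode. They agree on
$p(k)$ and $c_M(k)$ for $k<(M+2Q)\ell\le2n$. In particular, their clock
registers agree at all times.

We next show that their input words agree. Fix
$k_0\in[2G\ell,(2G+1)\ell-1]$, and put $\omega(i):=p(k_0+i\ell)$ for $i\ge0$.
Let $E$ be the shift operator on sequences. Over $\mathrm{GF}(2)$, define
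\[
P(E):=\sum_{j=1}^G\bigl(\gamma_j[k_0]+\tilde\gamma_j[k_0]\bigr)E^{j-1},
\]
where $\tilde\gamma_j$ refers to the second trajectory. By~\eqref{eq:conv}, the
first $2Q$ terms of $P(E)\omega$ vanish. By~\eqref{eq:clock}, $\omega$ has
period $2Q$, so $P(E)\omega=0$.

We now use a standard argument on sequences whose period is a power of two
(cf.~\cite{gc}). The sequence $(E+1)^Q\omega=(E^Q+1)\omega$ is identically one,
so $(E+1)^{Q+1}\omega=0$. If $P\ne0$, then $\gcd(P,(E+1)^{Q+1})=(E+1)^h$ with
$h\le\deg P<Q$. By B\'ezout's identity this polynomial annihilates $\omega$,
which contradicts $(E+1)^Q\omega\ne0$. Hence $P=0$. Varying $k_0$ gives
$\gamma_j=\tilde\gamma_j$ for all $j$, and by (C1) the input words agree.

It remains to treat the chain. By induction on $i$ in~\eqref{eq:chain}, the two
trajectories agree on $c_i(k)$ for $k\ge i\ell$. So all chain signals agree for
$k\ge M\ell$. Let $k<M\ell$, and suppose that they agree at all times after
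$k$. Use
\[
c_{i-1}(k)=c_i(k+\ell)\oplus e_i(k)
\]
for $i=2,\dots,M$ in this order. Since $e_i$ reads only chain signals with
index below $i-1$, the values $c_1(k),\dots,c_{M-1}(k)$ agree. The value
$c_M(k)$ agrees because it is observed. Descending to $k=0$ shows that the two
initial states are equal.~\eop

We can now prove the lower bounds.

{\sl Proof of Thm.~\ref{thm:low}.}
Apply Props.~\ref{prop:test}--\ref{prop:net} in the corresponding case. Let $J$
be the least power of two that is at least $J_0(\lambda)$, $\lambda$ and
$(\ell+1)^{1/\varepsilon}$. This gives a family. In cases (a) and (b) we have
$\mu\to\ell$, and in case (c) we have $\mu\le\ell+1\le n^\varepsilon$.

For a large enough $K_0$, the inequality $R(\kappa+3)\le K$ holds in case (c).
It holds in case (a) with some $q=\Omega(K^{1/2})$, and in case (b) with some
$q=\Omega(K)$. The test systems are then $\delta$-hard for the value of
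$\delta$ in the theorem, with a suitable $C$.

Suppose that $\I$ has an observer with polynomial horizon $T$, and that
$|\I|<(1-\delta)a$. The initial value of a sink affects no other node, so $\I$
contains the three sinks. The number of registers without a sensor is therefore
at least
\[
RD-(|\I|-3)=a-|\I|>\delta RD .
\]
The registers are partitioned into $RJ$ sets of size $N$, where set
$(\sigma,j)$ stores $x^j$ in mode $\sigma$. Hence in some such set the indices
of the registers without a sensor form a set $H$ with $|H|>\delta N$. We can
find $\sigma,j,H$ from $\I$ in polynomial time.

Given $z\in S^\lambda$, compute the key and the words
$\gamma_1,\dots,\gamma_G$ in (C2). Suppose first that $z\in L$, and let $x^*$
be the tuple that passes $\pi(z,H)$. Consider the following initial state. The
mode cycle holds a fixed pattern with $\sigma$ ones. The input registers hold
the key, $x^j=x^*$, and $x^i=0$ for $i\ne j$. The register of $c_{2h-1}$ holds
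$\gamma_h$ for each $h\in[1,G]$. All other nodes are zero.

By (C2) and induction on $i$, equation~\eqref{eq:steady} now holds for all
$k\ge0$. The mode cycle, the clock, the signals $c_i$ with $i>2G$, and the
sinks do not read the data registers in this mode, so their values can be
computed from the $\gamma_h$. By (T2), the data registers other than those
indexed by $H$ in $x^j$ are zero. Thus we can compute the values of \emph{all}
measured nodes on $[0,T]$ in polynomial time, without knowing $x^*$.

To decide whether $z\in L$, carry out this computation, and run the observer on
the result for at most its time bound. Read $x^j$ from its answer, and accept
iff it passes $\pi(z,H)$. If $z\in L$, the observer receives a genuine output
sequence and returns $x^j=x^*$, so we accept. If $z\notin L$, no tuple passes,
so we reject. For an efficient scheme this is a polynomial-time algorithm. For
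a non-uniformly efficient scheme, take $\I$, $T$ and the observer's circuit as
advice.~\eop

\subsection{Scope of the Lower Bounds}

The complexity assumption cannot be weakened, by the argument in~\cite{gs}.
Take any family supplied with sensor sets and polynomial horizons on which it
is observable. Consider the tuples $(1^\lambda,U,Y,i)$ for which some initial
state with $X_i(0)=1$ produces $Y$ under $U$. This language is in $\UP$,
because the initial state is unique. If $\Pc=\UP$ [$\UP\subseteq\Ppoly$], then
$n$ queries to it give an efficient [non-uniformly efficient] scheme that uses
only the supplied sensors.

Thm.~\ref{thm:low} also holds for observers that return only the final state
$X(T)$, with $(1-\delta)a$ replaced by $(1-\delta)a-3$. Indeed, the data
registers merely rotate, so $X(T)$ reveals $x^*$. The only change in the proof
is that the sinks need not belong to $\I$.

The lower bounds concern worst-case initial states, and networks with
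unrestricted out-degree. The constant $K_0$ obtained here is in the thousands,
so they do not cover the small in-degrees of typical biological models. We do
not determine where, between $\mu=O(\log n)$ and $\mu=n^\varepsilon$, the
guaranteed saving drops to zero.

\begin{thebibliography}{99}

\bibitem{kauffman} S.~A. Kauffman, ``Metabolic stability and epigenesis in
randomly constructed genetic nets,'' \emph{J. Theoret. Biol.}, vol.~22, 1969.

\bibitem{fv} E.~Fornasini and M.~E. Valcher, ``Observability,
reconstructibility and state observers of Boolean control networks,''
\emph{IEEE Trans. Automat. Control}, vol.~58, 2013.

\bibitem{lme} D.~Laschov, M.~Margaliot, and G.~Even, ``Observability of Boolean
networks: A graph-theoretic approach,'' \emph{Automatica}, vol.~49, 2013.

\bibitem{wm} E.~Weiss and M.~Margaliot, ``Output selection and observer design
for Boolean control networks: A sub-optimal polynomial-complexity algorithm,''
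arXiv:1807.07864, 2018.

\bibitem{wmcbn} E.~Weiss and M.~Margaliot, ``A polynomial-time algorithm for
solving the minimal observability problem in conjunctive Boolean networks,''
arXiv:1706.04072, 2017.

\bibitem{zhu} S.~Zhu et al., ``Polynomial-time algorithms for structurally
observable graphs by controlling minimal vertices,'' preprint, 2021.

\bibitem{zj} K.~Zhang and K.~H. Johansson, ``Efficient verification of
observability and reconstructibility for large Boolean control networks with
special structures,'' \emph{IEEE Trans. Automat. Control}, vol.~65, 2020.

\bibitem{sca} L.~Sun, W.-K. Ching, and T.~Akutsu, ``On the number of
observation nodes in Boolean networks,'' arXiv:2407.18560, 2024.

\bibitem{zhong} J.~Zhong, Y.~Pan, W.~Kong, and D.~Lin, ``Necessary and
sufficient conditions for Galois NFSRs equivalent to Fibonacci ones and their
application to the stream cipher Trivium,'' IACR ePrint 2021/928.

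\bibitem{gs} J.~Grollmann and A.~L. Selman, ``Complexity measures for
public-key cryptosystems,'' \emph{SIAM J. Comput.}, vol.~17, 1988.

\bibitem{valiant} L.~G. Valiant, ``Relative complexity of checking and
evaluating,'' \emph{Inform. Process. Lett.}, vol.~5, 1976.

\bibitem{ab} S.~Arora and B.~Barak, \emph{Computational Complexity: A Modern
Approach}. Cambridge Univ. Press, 2009.

\bibitem{spencer} J.~Spencer, ``Tur\'an's theorem for $k$-graphs,''
\emph{Discrete Math.}, vol.~2, 1972.

\bibitem{as} N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method},
4th~ed. Wiley, 2016.

\bibitem{apt} B.~Aspvall, M.~F. Plass, and R.~E. Tarjan, ``A linear-time
algorithm for testing the truth of certain quantified Boolean formulas,''
\emph{Inform. Process. Lett.}, vol.~8, 1979.

\bibitem{es} P.~Erd\H{o}s and H.~Sachs, ``Regul\"are Graphen gegebener
Taillenweite mit minimaler Knotenzahl,'' \emph{Wiss. Z. Univ.
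Halle-Wittenberg, Math.-Natur. Reihe}, vol.~12, 1963.

\bibitem{thomassen} C.~Thomassen, ``Girth in graphs,'' \emph{J. Combin. Theory
Ser.~B}, vol.~35, 1983.

\bibitem{mader} W.~Mader, ``Homomorphies\"atze f\"ur Graphen,'' \emph{Math.
Ann.}, vol.~178, 1968.

\bibitem{diestel} R.~Diestel, \emph{Graph Theory}, 5th~ed. Springer, 2017.

\bibitem{bennett} C.~H. Bennett, ``Logical reversibility of computation,''
\emph{IBM J. Res. Develop.}, vol.~17, 1973.

\bibitem{gc} R.~A. Games and A.~H. Chan, ``A fast algorithm for determining the
complexity of a binary sequence with period $2^n$,'' \emph{IEEE Trans. Inform.
Theory}, vol.~29, 1983.

\end{thebibliography}
\end{document}
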